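\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb}

\newcommand{\mc}{\mathcal}
\newcommand{\E}{\mathbb{E}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\cs}{c^{\star}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{RK}{Remark}

\begin{document}

\title{An Indirect Mechanism That Secures Core Payoffs in Renewable Energy Aggregation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Payoff allocation is studied for risk-neutral renewable power producers (RPPs) that sell through an aggregator in a two-settlement market at given prices. The RPPs share a probabilistic forecast that the aggregator does not know. Each submits one number, and the aggregator commits the sum. The mechanism of Khazaei and Zhao has an efficient and stable Nash equilibrium (NE) under a slope condition on the dependence among the RPPs, and may have no pure NE without it. A budget-balanced mechanism with the same interface is given that needs only nonnegative, integrable generation with an atomless total. Each RPP can secure, in expectation, its payoff in a core allocation \emph{whatever the others submit}. Hence an efficient strong NE exists in closed form, merging is unprofitable, and every coarse correlated equilibrium is efficient and in the core. The equilibrium is unique if the optimal commitment is. With one number per forward product, these results extend to network and storage constraints described by a single real-time linear program, provided that generation has known bounds, its total has a density, and an optimal commitment exists. The mechanism is discontinuous and, off equilibrium, gives up an ex-post participation property. Both are shown to be unavoidable in general if these payoffs are to be secured by nonnegative commitments.
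\end{abstract}

\section{Introduction}

Wind and solar producers sell power a day before they know their output, and pay for the resulting deviations in real time. When renewable power producers (RPPs) sell through one aggregator, their deviations partly cancel. The aggregator must then choose the forward commitment, and divide the revenue so that no group of RPPs prefers to leave.

Both tasks are understood when the aggregator knows the joint distribution of generation. The core of the coalitional game is nonempty \cite{Baeyens}, and a competitive equilibrium gives a core allocation in closed form \cite{Zhao}. Obtaining core allocations from dual prices goes back to Owen \cite{Owen}; see \cite{Chen} for stochastic programs.

For an aggregator without this knowledge, Nayyar, Poolla and Varaiya \cite{Nayyar} proposed collecting one number from each RPP and committing the sum. Khazaei and Zhao \cite{KZ} found a payoff allocation mechanism (PAM) for this interface whose pure Nash equilibrium (NE) is unique, efficient and in the core. Their existence theorem requires each RPP's conditional mean generation, given the total, to have slope at most one. The parallel result for storage sharing requires all these slopes to be nonnegative \cite{Kalathil}. Section \ref{sec:ex} gives an instance in which the condition of \cite{KZ} holds, yet three RPPs gain by deviating together, and no efficient NE remains if they merge.

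Network constraints were left open in \cite{KZ}. Congestion was later studied for price-making RPPs in \cite{KSZ}, where efficiency is approached as the number of RPPs grows. A recent comparison of allocation rules \cite{Eriksen} uses centrally made forecasts, so strategic submissions do not arise there. We know of no earlier PAM for this interface that has the equilibrium properties of \cite{KZ} without a restriction on dependence.

In this paper, we give such a PAM for nonnegative, integrable generation whose total has no atoms. It keeps the prices of \cite{KZ}, but \emph{reassigns} the forward contract when the RPPs' submissions disagree. Each RPP can then \emph{secure} its core payoff in expectation against arbitrary submissions by the others. It follows that an efficient NE always exists, that it withstands joint deviations, and that all equilibria, including correlated ones, are efficient and stable. Whenever the NE of \cite{KZ} exists, the two mechanisms give the same expected payoffs. We also treat linear network and storage constraints, under the assumptions of Section \ref{sec:net}, and prove that security rules out two features of the PAM of \cite{KZ}. As in the equilibrium analysis of \cite{KZ}, the RPPs are risk neutral and use a common distribution; private signals are not modeled.

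The notion of guaranteed payoffs that add up to the optimal total, and the fact that it excludes profitable joint deviations, are taken from Cs\'oka \cite{Csoka}; see also \cite{Csoka2}. The mechanisms there have agents report their types, and compute transfers from known or reported distributions. Our contribution is the reassignment rule, which provides such guarantees at a core allocation from the commitments alone.

Section \ref{sec:form} sets up the model and Section \ref{sec:goals} lists the design goals. Section \ref{sec:main} states the mechanism and the results, which Section \ref{sec:ana} proves. Ex-post properties, an example and conclusions follow in Sections \ref{sec:post}--\ref{sec:con}. The remaining proofs are in the appendices.

\section{Problem Formulation}\label{sec:form}

\subsection{System Model}

Let $\N=\{1,\dots,N\}$ be the set of RPPs. RPP $i$ has random generation $X_i$, with realization $x_i$. A set used as a subscript denotes a sum, as in $x_\T=\sum_{i\in\T}x_i$, and $(y)_+\triangleq\max(y,0)$.

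Power is sold day-ahead (DA) at price $p^f$. In real time (RT), a shortfall is bought at $p^{r,b}$ and a surplus is sold at $p^{r,s}$, where $p^{r,s}<p^f<p^{r,b}$. Committing $t$ and generating $x$ earns
\begin{equation}\label{eq:R1}
R(t,x)=p^ft+\min\{p^{r,s}(x-t),\;p^{r,b}(x-t)\}.
\end{equation}
Write $\Delta\triangleq p^{r,b}-p^{r,s}$ and $q\triangleq(p^f-p^{r,s})/\Delta\in(0,1)$.

In the \emph{basic model}, each $X_i$ is nonnegative with finite mean, and the distribution function $F$ of $X_\N$ is continuous. Nothing else is assumed about the joint distribution.

\subsection{Networks and Storage}\label{sec:net}

Now let there be $d$ forward products, such as bus-hour pairs, so that $t,x,p^f\in\mathbb{R}^d$. RPP $i$ also owns a known vector $a_i$ of capacities, such as line rights and storage ratings. For a finite list of price vectors $(\lambda^k,\nu^k)$, a group with capacities $a$ earns
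\begin{equation}\label{eq:R}
R(t,x,a)=p^f\!\cdot t+\min_{k}\{\lambda^k\!\cdot(x-t)+\nu^k\!\cdot a\}.
\end{equation}
In the \emph{network model}, each $X_i$ lies in a known compact box $\mc B_i$, the total $X_\N$ has a density on $\mathbb{R}^d$, and $\E R(t,X_\N,a_\N)$ attains its maximum over $t\in\mathbb{R}^d$.

\begin{RK}[Linear Programs]
Suppose that, after all generation is realized, a group with capacities $a\ge0$ solves
\begin{align*}
\max_{y^+,y^-,z\ge0}\quad&p^{r,s}\!\cdot y^+-p^{r,b}\!\cdot y^-\\
\text{s.t.}\quad&y^+-y^-+Az=x-t,\quad Gz\le a,
\end{align*}
and that the value is finite. Here $z$ can represent DC power flows and storage schedules. The dual feasible set is given by $p^{r,s}\le\lambda\le p^{r,b}$, $\nu\ge0$ and $A^{\top}\lambda+G^{\top}\nu\ge0$. It contains no line, so duality gives \eqref{eq:R} with its vertices as the list.
\end{RK}

The payoff \eqref{eq:R1} has the form \eqref{eq:R} with $d=1$, $\lambda^1=p^{r,s}$, $\lambda^2=p^{r,b}$ and no capacities. We use the notation of \eqref{eq:R} for both models.

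\subsection{Marginal Prices and a Core Allocation}

Define $W(t)\triangleq\E R(t,X_\N,a_\N)$ and
\[
v(\T)\triangleq\sup_t\E R(t,X_\T,a_\T),\qquad V\triangleq v(\N).
\]
A commitment $t$ is \emph{optimal} if $W(t)=V$. Let $(\lambda_t,\nu_t)$ be the pair of \emph{smallest index} that attains the minimum in $R(t,x_\N,a_\N)$. These marginal prices depend on the realization. In the basic model, $\lambda_t=p^{r,b}$ if $x_\N<t$, and $\lambda_t=p^{r,s}$ otherwise.

The next lemma is the standard duality argument (cf. \cite{Zhao,Owen,Chen}). A proof is included in Appendix \ref{app:dual}.

\begin{lemma}\label{lem:dual}
A commitment $t$ is optimal if and only if $\E\lambda_t=p^f$. If $\cs$ is optimal, the payoffs
\begin{equation}\label{eq:u}
u_i\triangleq\E[\lambda_{\cs}\!\cdot X_i+\nu_{\cs}\!\cdot a_i]
\end{equation}
satisfy $u_\N=V$, and $u_\T\ge v(\T)$ for all $\T\subseteq\N$.
\end{lemma}

In the basic model the condition reads $F(t)=q$, which has a solution. We fix an optimal $\cs$ from now on.

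\subsection{The Indirect Mechanism and Its Game}

We use the interface of \cite{Nayyar,KZ}:
\begin{enumerate}
\item[a.] At DA, each RPP $i$ submits a commitment $c_i\in\mathbb{R}^d$.
\item[b.] The aggregator sells $c_\N$ forward.
\item[c.] At RT, it observes $\{x_i\}$ and pays $\mc P_i$ to RPP $i$.
\end{enumerate}
A PAM specifies $\mc P_i$ as a function of the profile $c=(c_1,\dots,c_N)$ and the realizations. It may not depend on the distribution, and it must always balance the budget:
\[
\textstyle\sum_i\mc P_i=R(c_\N,x_\N,a_\N).
\]
RPP $i$ maximizes $\pi_i(c)\triangleq\E\mc P_i$. Budget balance gives
\begin{equation}\label{eq:sum}
\textstyle\sum_i\pi_i(c)=W(c_\N)\le V.
\end{equation}

Let $\sigma$ be a distribution over profiles, with finite mean and independent of generation. It is an \emph{$\epsilon$-coarse correlated equilibrium} ($\epsilon$-CCE) if
\[
\E_\sigma\pi_i(c)\ge\E_\sigma\pi_i(c_i',c_{-i})-\epsilon\quad\text{for all }i\text{ and }c_i'.
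\]
A CCE is a $0$-CCE. Pure NE, mixed NE and correlated equilibria (with finite mean) are special cases.

\section{Design Goals}\label{sec:goals}

We seek the following properties.
\begin{enumerate}
\item \emph{Security}: Each RPP $i$ has a commitment $c_i$ that \emph{secures} $u_i$, meaning that $\pi_i(c_i,c_{-i})\ge u_i$ for every $c_{-i}$.
\item \emph{Existence of a strong NE}: There is an explicit profile from which no group can deviate and raise its total expected payoff.
\item \emph{Efficiency and uniqueness}: Every CCE has total payoff $V$. If $\cs$ is unique, so is the CCE.
\item \emph{Stability / In the core}: Each group $\T$ receives at least $v(\T)$ in equilibrium. This includes individual rationality.
\item \emph{No collusion}: If a group merges into one RPP, the new game has an equilibrium, in which the merged RPP earns no more than its members did.
\end{enumerate}

For comparison, the PAM of \cite{KZ} is
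\begin{equation}\label{eq:old}
\mc P_i=p^fc_i+\lambda_{c_\N}(x_i-c_i),
\end{equation}
up to the price used when $x_\N=c_\N$. Let $m_i(s)\triangleq\E[X_i\mid X_\N=s]$. For the basic model with a joint density and invertible $F$, \cite{KZ} shows that $c_i=m_i(\cs)$ is the only candidate for a pure NE. It is an NE, efficient and in the core, if
\begin{equation}\label{eq:slope}
m_i'(s)\le1\quad\text{for all }i\text{ and }s.
\end{equation}
A merged RPP earns the sum of its members' payoffs, provided that the new game has a pure NE.

\section{Main Results}\label{sec:main}

Fix any shares $w_i>0$ with $w_\N=1$, for example $w_i=1/N$. Call $t_i\triangleq c_i/w_i$ the \emph{proposal} of RPP $i$. The aggregate commitment $c_\N=\sum_iw_it_i$ is the average proposal. The proposed PAM is
\begin{equation}\label{eq:pam}
\mc P_i=p^f\!\cdot g_i+\lambda_{c_\N}\!\cdot(x_i-g_i)+\nu_{c_\N}\!\cdot a_i,
\end{equation}
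where the \emph{assigned contracts} $g_i=g_i(c)$ are set at DA as follows.

\emph{Basic model.} Let $\mc H\triangleq\{i:t_i>c_\N\}$ and $\mc L\triangleq\N\setminus\mc H$, which is nonempty. Set
\begin{equation}\label{eq:g}
g_i=\begin{cases}
(t_i)_+,&i\in\mc H,\\[2pt]
\dfrac{w_i}{w_{\mc L}}\Big(c_\N-\sum_{j\in\mc H}(t_j)_+\Big),&i\in\mc L.
\end{cases}
\end{equation}

\emph{Network model.} Let $(h_1,\dots,h_N)$ be the solution of least Euclidean norm to $h_\N=0$ and, for all $i,k,l$,
\begin{equation}\label{eq:h}
(\lambda^l-\lambda^k)\cdot h_i\ge1\quad\text{if }(\lambda^l-\lambda^k)\cdot(t_i-c_\N)>0.
\end{equation}
This finite linear system is feasible, since $h_i=sw_i(t_i-c_\N)$ solves it for large $s$. Set $g_i=c_i+\Gamma h_i$, where
\begin{equation}\label{eq:Gamma}
\Gamma\triangleq1+\max_{i,k,l,\;y\in\mc B_i}\big[(\lambda^l-\lambda^k)\cdot(y-c_i)+(\nu^l-\nu^k)\cdot a_i\big].
\end{equation}
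Taking $k=l$ shows that $\Gamma\ge1$.

In both models $g_\N=c_\N$, so the budget balances. If all proposals agree, then $g_i=c_i$. The map $c\mapsto g$ is Borel and grows at most linearly, because $h$ depends only on finitely many signs. All expectations below are therefore finite.

\begin{theorem}\label{thm:sec}
In the basic model and in the network model, under the PAM \eqref{eq:pam}, every profile $c$ with $c_i=w_i\cs$ satisfies
\[
\pi_i(c)\ge u_i.
\]
The inequality is strict if $c_\N$ is not optimal.
\end{theorem}

\begin{theorem}\label{thm:ne}
In both models, the PAM \eqref{eq:pam} has the following properties.
\begin{enumerate}
\item[a.] The profile
\begin{equation}\label{eq:ne}
c_i^{ne}=w_i\cs,\qquad i\in\N,
\end{equation}
is a strong NE with payoffs $u_i$. If $c$ differs from it only on $\T$, then
\begin{equation}\label{eq:loss}
\textstyle\sum_{i\in\T}\pi_i(c)\le u_\T-\big(V-W(c_\N)\big).
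\end{equation}
\item[b.] Every $\epsilon$-CCE gives each RPP $i$ at least $u_i-\epsilon$, and has total payoff at least $V-N\epsilon$. In every CCE, $c_\N$ is almost surely optimal and the expected payoffs are exactly $u_i$.
\item[c.] If $\cs$ is the only optimal commitment, then \eqref{eq:ne} is the only CCE.
\end{enumerate}
\end{theorem}

By \eqref{eq:loss}, a deviating group bears at least the whole loss that it causes. Parts a and b also show that $u_i$ does not depend on the choice of $\cs$.

\begin{theorem}\label{thm:core}
In both models, under the PAM \eqref{eq:pam}, the expected payoffs of every CCE are in the core. If a group $\T$ merges, then, for any positive shares, the new game has a strong NE, and each of its CCEs gives the merged RPP exactly $u_\T$.
\end{theorem}

Thus Properties 1)--5) hold for every $N$, without \eqref{eq:slope}. A pure NE of \eqref{eq:old} has $c_\N=\cs$, so it also pays $u_i$ by Lemma \ref{lem:dual}. No RPP loses in expectation from the change of mechanism.

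\begin{RK}[Information and Errors]\label{rk:err}
In the basic model, an RPP needs to know only the $q$-quantile of $X_\N$, whereas the NE of \eqref{eq:old} also requires $m_i(\cs)$. If $\cs$ and all proposals lie in $[0,M]$, an inexact proposal still gives
\begin{equation}\label{eq:err}
\pi_i(c)\ge u_i-\Delta NM\,|F(t_i)-q|.
\end{equation}
\end{RK}

\begin{RK}[Atoms]\label{rk:atoms}
In the basic model, continuity of $F$ can be dropped if each RPP submits a second number, namely a price for the event $x_\N=c_\N$. Security, Theorem \ref{thm:ne}a--b and Theorem \ref{thm:core} then hold for all nonnegative integrable generation.
\end{RK}

The PAM \eqref{eq:pam} is discontinuous in $c$, and a small disagreement can produce large assigned contracts. The next theorem shows that the payoffs $u_i$ are forced, and that securing them requires some discontinuity and some loss of ex-post protection.

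\begin{theorem}\label{thm:nec}
Consider the basic model, with any fixed prices.
\begin{enumerate}
\item[a.] Suppose that expected payoffs are assigned to every instance (every $N$ and every distribution) so that they sum to $V$, lie in the core, and never reward merging. Then they equal $u_i$.
\item[b.] Let $N=2$. There is no PAM such that, for every bounded and compactly supported joint density, the $\pi_i$ are continuous in $c$ and each RPP secures $u_i$ by a nonnegative commitment.
\item[c.] Let $N\ge2$ and let generation be bounded. If a PAM satisfies $\mc P_j\ge R(c_j,x_j)$ for all $j$, all profiles and all realizations, then RPP $i$ cannot secure more than $p^f\E X_i$. There are instances with $u_i>p^f\E X_i$.
\end{enumerate}
\end{theorem}

\begin{RK}[A Continuous Alternative]\label{rk:walker}
If security is not required and $N\ge3$, a continuous PAM also removes \eqref{eq:slope} in the basic model. Add Walker's transfers \cite{Walker} to pro-rata sharing:
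\begin{equation}\label{eq:walker}
\mc P_i=s_iR(c_\N,x_\N)-(c_{i+1}-c_{i+2})\,c_\N.
\end{equation}
Here indices are modulo $N$, and $s_i=x_i/x_\N$ (or $1/N$ if $x_\N=0$). A pure NE exists, and every pure NE is efficient and pays $u_i$.
\end{RK}

Theorem \ref{thm:nec} is proved in Appendix \ref{app:nec}, and Remarks \ref{rk:err}--\ref{rk:walker} in Appendix \ref{app:rk}.

\section{Analysis and Proofs of the Main Results}\label{sec:ana}

\subsection{Understanding the Proposed PAM}

Raising $c_\N$ makes the high RT price more likely. Under \eqref{eq:old}, this benefits an RPP that has a surplus in the affected realizations, and harms one that has a shortfall. The rule \eqref{eq:g} arranges that, in those realizations, an RPP that proposed more than $c_\N$ has a shortfall and one that proposed less has a surplus. Any movement of the price away from an RPP's proposal is then in its favor. The idea resembles dissolving a partnership by giving the asset to the high bidder \cite{CGK}.

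To state this precisely, fix $c$ and the realization, and let
\[
\ell_i(t)\triangleq p^f\!\cdot g_i+\lambda_t\cdot(x_i-g_i)+\nu_t\cdot a_i.
\]
This is the value of RPP $i$'s assigned position at the prices generated by the commitment $t$. In particular, $\mc P_i=\ell_i(c_\N)$.

\begin{lemma}\label{lem:dom}
In both models, for every profile, realization and RPP,
\[
\mc P_i\ge\ell_i(t_i),
\]
with strict inequality if $\lambda_{t_i}\ne\lambda_{c_\N}$.
\end{lemma}

\begin{IEEEproof}
\emph{Basic model.} We have
\begin{equation}\label{eq:diff}
\mc P_i-\ell_i(t_i)=(\lambda_{t_i}-\lambda_{c_\N})(g_i-x_i).
\end{equation}
The first factor is nonzero in exactly two cases.
\begin{itemize}
\item \emph{Case 1: $c_\N\le x_\N<t_i$.} The first factor is $\Delta$. Also $i\in\mc H$, so $g_i\ge t_i>x_\N\ge x_i$.
\item \emph{Case 2: $t_i\le x_\N<c_\N$.} The first factor is $-\Delta$. Since $t_i$ is below the average, some other proposal is above it. Hence $\sum_{j\in\mc H}(t_j)_+>c_\N$, and $g_i<0\le x_i$.
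\end{itemize}
In both cases \eqref{eq:diff} is positive.

\emph{Network model.} Let $k$ and $l$ be the indices selected at $c_\N$ and at $t_i$. If $k=l$, then $\mc P_i=\ell_i(t_i)$. Otherwise, minimality gives
\begin{align*}
(\lambda^l-\lambda^k)\cdot(x_\N-c_\N)+(\nu^l-\nu^k)\cdot a_\N&\ge0,\\
(\lambda^l-\lambda^k)\cdot(x_\N-t_i)+(\nu^l-\nu^k)\cdot a_\N&\le0.
\end{align*}
Ties go to the smallest index, so the first inequality is strict if $l<k$, and the second is strict if $k<l$. Subtracting yields
\[
(\lambda^l-\lambda^k)\cdot(t_i-c_\N)>0.
\]
Thus \eqref{eq:h} applies, and by \eqref{eq:Gamma},
\begin{align*}
\mc P_i-\ell_i(t_i)={}&\Gamma(\lambda^l-\lambda^k)\cdot h_i\\
&-\big[(\lambda^l-\lambda^k)\cdot(x_i-c_i)+(\nu^l-\nu^k)\cdot a_i\big]\\
\ge{}&\Gamma-(\Gamma-1)=1.
\end{align*}
This proves both claims.
\end{IEEEproof}

\subsection{Proofs of the Main Results}

\begin{IEEEproof}[Proof of Theorem \ref{thm:sec}]
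Here $t_i=\cs$. The assigned contract $g_i$ does not depend on the realization, so Lemmas \ref{lem:dom} and \ref{lem:dual} give
\begin{equation}\label{eq:key}
\pi_i(c)\ge\E\ell_i(\cs)=u_i+(p^f-\E\lambda_{\cs})\cdot g_i=u_i.
\end{equation}
If $c_\N$ is not optimal, then $\E\lambda_{c_\N}\ne p^f=\E\lambda_{\cs}$. The two prices therefore differ with positive probability, and Lemma \ref{lem:dom} makes \eqref{eq:key} strict.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{thm:ne}]
a. \emph{Strong NE}: This is the argument of \cite[Sec. 5.4]{Csoka}. At $c^{ne}$, each RPP receives at least $u_i$. Since $u_\N=V$, \eqref{eq:sum} forces equality. If only $\T$ deviates, the other RPPs still receive at least $V-u_\T$ in total. Subtracting this from $W(c_\N)$ gives \eqref{eq:loss}.

b. \emph{Efficiency}: In an $\epsilon$-CCE $\sigma$, Theorem \ref{thm:sec} gives
\begin{equation}\label{eq:cce}
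\E_\sigma\pi_i(c)+\epsilon\ge\E_\sigma\pi_i(w_i\cs,c_{-i})\ge u_i.
\end{equation}
Summing over $i$ yields $\E_\sigma W(c_\N)\ge V-N\epsilon$. Let $\epsilon=0$. Since $W\le V$, we get $W(c_\N)=V$ almost surely, and both inequalities in \eqref{eq:cce} are equalities for every $i$.

c. \emph{Uniqueness}: In a CCE, part b gives $c_\N=\cs$ almost surely. The quantity $\pi_i(w_i\cs,c_{-i})$ is always at least $u_i$ and has mean $u_i$, so it equals $u_i$ almost surely. By the strict part of Theorem \ref{thm:sec}, the total $w_i\cs+c_\N-c_i$ is then optimal, and so equals $\cs$. Hence $c_i=w_i\cs$ almost surely.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{thm:core}]
The payoffs $u_i$ are in the core by Lemma \ref{lem:dual}. A merger leaves $X_\N$ and $a_\N$ unchanged, and hence also $\cs$ and the marginal prices. The new instance satisfies the assumptions of the same model, with the box $\sum_{i\in\T}\mc B_i$ in the network case. Theorem \ref{thm:ne} therefore applies to it. The merged RPP receives $\E[\lambda_{\cs}\!\cdot X_\T+\nu_{\cs}\!\cdot a_\T]=u_\T$.
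\end{IEEEproof}

\section{Ex-post Properties of the Proposed Mechanism}\label{sec:post}

The ex-post properties in \cite{KZ} compare a group's realized payoff with what it would earn by leaving, or by merging, with its commitment held fixed. They continue to hold at our equilibrium.

\begin{theorem}
In both models, for all profiles, realizations and groups $\T$, the PAM \eqref{eq:pam} satisfies
\[
\textstyle\sum_{i\in\T}\mc P_i\ge R(g_\T,x_\T,a_\T).
\]
At $c^{ne}$ we have $g_\T=c_\T$. At that profile, merging $\T$ into one RPP with share $w_\T$ and commitment $c_\T$ leaves its total realized payoff unchanged.
\end{theorem}

\begin{IEEEproof}
The sum of \eqref{eq:pam} over $\T$ is one of the affine expressions whose minimum is $R(g_\T,x_\T,a_\T)$. At $c^{ne}$, all proposals agree both before and after the merger. Assigned and submitted contracts then coincide, and \eqref{eq:pam} is additive in $(g_i,x_i,a_i)$.
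\end{IEEEproof}

Away from equilibrium the bound refers to $g_\T$, whereas under \eqref{eq:old} it always refers to $c_\T$. By Theorem \ref{thm:nec}c, the latter property is in general incompatible with security.

\section{An Example}\label{sec:ex}

Let $U,Z_1,Z_2,Z_3$ be independent and uniform on $[0,1]$, and let
\begin{align*}
X_j&=U+Z_j,\qquad j=1,2,3,\\
X_4&=5-2U-Z_1-Z_2-Z_3.
\end{align*}
Generation is nonnegative and has a joint density. We have $X_\N=5+U$ and $\cs=5+q$. The slopes $m_i'$ are $1,1,1,-2$, so \eqref{eq:slope} holds. Since $\mathrm{Cov}(\lambda_{\cs},U)=-\Delta q(1-q)/2$,
\begin{equation}\label{eq:u4}
u_4=p^f\E X_4+\Delta q(1-q).
\end{equation}

\emph{Under the PAM \eqref{eq:old}.} Start from its NE, and let a group with total slope $\beta$ raise its commitment by $\delta\in(0,1-q]$. Its expected payoff changes by
\begin{equation}\label{eq:gain}
\Delta\int_0^\delta(\beta s-\delta)\,ds=\Delta\Big(\frac\beta2-1\Big)\delta^2.
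\end{equation}
The group $\{1,2,3\}$ has $\beta=3$ and gains $\Delta\delta^2/2$. The NE is therefore not strong.

Now let this group merge, and let $f$ be the density of $X_\N$. In the two-player game, the one-sided derivatives of $\pi_i$ in $c_i$ are
\[
\Delta\big[(m_i(c_\N)-c_i)f(c_\N\pm)+q-F(c_\N)\big].
\]
On either side they sum to $2\Delta(q-F(c_\N))$. A pure NE must thus have $c_\N=\cs$, and then $c_i=m_i(\cs)$. This profile is defeated by \eqref{eq:gain}.\footnote{We check nonexistence directly and do not use the converse stated in \cite[Thm. 2]{KZ}. By \eqref{eq:gain}, a slope between one and two would not make this deviation profitable.} There is no efficient mixed NE either, because independent commitments with a constant sum are constant.

\emph{Under the PAM \eqref{eq:pam}.} Take equal shares, start from \eqref{eq:ne}, and let RPPs $1,2,3$ each add $\delta/3$. Each is assigned $\cs+4\delta/3$, and together they lose $\Delta(27\delta+5\delta^2)/2$. RPP $4$ gains $\Delta(27\delta+4\delta^2)/2$. If the three merge, an efficient strong NE still exists and pays them $u_1+u_2+u_3$.

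\section{Conclusion}\label{sec:con}

Reassigning the forward contract lets each RPP secure its core payoff with one number, whenever generation is nonnegative and integrable with an atomless total. This removes the slope condition of \cite{KZ}, makes the equilibrium strong, and extends efficiency to all coarse correlated equilibria. The same holds in the network model with one number per product. Private signals, risk aversion and price-making behavior are not covered. The network rule uses the list of dual vertices, which can be long, and we make no claim about its computational cost.

\appendices

\section{Proof of Lemma \ref{lem:dual}}\label{app:dual}

Fix $t$. Two expressions in \eqref{eq:R} with $\lambda^k\ne\lambda^l$ tie only if $X_\N$ lies in a hyperplane (a point, if $d=1$). This has probability zero. Hence $R(\cdot,X_\N,a_\N)$ is almost surely differentiable at $t$, with gradient $p^f-\lambda_t$. It is Lipschitz with a deterministic constant, so dominated convergence gives $\nabla W(t)=p^f-\E\lambda_t$. The first claim follows because $W$ is concave.

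For every $\T$ and $t$, \eqref{eq:R} gives
\[
R(t,X_\T,a_\T)\le p^f\!\cdot t+\lambda_{\cs}\!\cdot(X_\T-t)+\nu_{\cs}\!\cdot a_\T.
\]
The right side has mean $u_\T$, since $\E\lambda_{\cs}=p^f$. Equality holds for $\T=\N$ and $t=\cs$.

\section{Proof of Theorem \ref{thm:nec}}\label{app:nec}

\emph{Part a.} We use a replication argument in the manner of \cite{DS,Owen}. Split RPP $i$ into $n$ RPPs, each generating $X_i/n$. The total is unchanged. The core constraint for the complement of one piece bounds that piece's payoff by $V-\E R(\cs,X_\N-X_i/n)$. Merging the pieces restores the original instance, so the original payoff of RPP $i$ is at most
\[
n\,\E\big[R(\cs,X_\N)-R(\cs,X_\N-X_i/n)\big].
\]
Since $R$ is Lipschitz and $X_\N\ne\cs$ almost surely, this tends to $\E[\lambda_{\cs}X_i]=u_i$ by dominated convergence. The payoffs sum to $V=u_\N$, so each equals $u_i$.

\emph{Part b.} Suppose that such a PAM exists. For $\theta\in(0,1)$, let $B$ equal $0$ with probability $\theta$ and $1$ otherwise. Let $U$ and $Z$ be uniform on $[0,1]$, with $B,U,Z$ independent. Set
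\[
X_1=B+Z,\qquad X_2=1+U-Z.
\]
The joint density is bounded, compactly supported and affine in $\theta$. The total $1+B+U$ has density $\theta$ on $(1,2)$ and $1-\theta$ on $(2,3)$. So the optimal commitment $\cs(\theta)$ is unique and at most $3$. As $Z$ is independent of the total,
\begin{equation}\label{eq:kink}
u_1(\theta)=\tfrac12p^f+p^{r,s}(1-\theta)+\Delta(q-\theta)_+.
\end{equation}
The value $V(\theta)$ is a finite supremum of affine functions, so it is continuous on $(0,1)$. Hence $u_2=V-u_1$ is continuous too.

Let $y_i(\theta)\ge0$ secure $u_i(\theta)$. Any pair of securing commitments earns $V(\theta)$ in total, and so sums to $\cs(\theta)$. Therefore each $y_i(\theta)$ is unique and lies in $[0,3]$. The function $\pi_i(c;\theta)$ is continuous in $c$ and affine in $\theta$, hence jointly continuous. Every limit point of $y_i(\theta)$ as $\theta\to q$ thus secures $u_i(q)$. By uniqueness, $y_i(\theta)\to y_i(q)$.

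Write $\pi_1(c;\theta)=\pi_1(c;q)+(\theta-q)D(c)$, where $D$ is continuous. Security of the two RPPs and \eqref{eq:sum} give, for all $c_1,c_2,\theta$,
\[
\pi_1(c_1,y_2(\theta);\theta)\le u_1(\theta)\le\pi_1(y_1(\theta),c_2;\theta).
\]
At the profile $(y_1(q),y_2(\theta))$, RPP $1$ thus earns at most $u_1(\theta)$ under $\theta$ and at least $u_1(q)$ under $q$. At $(y_1(\theta),y_2(q))$ the opposite bounds hold. Subtracting,
\begin{align*}
u_1(\theta)-u_1(q)&\ge(\theta-q)\,D(y_1(q),y_2(\theta)),\\
u_1(\theta)-u_1(q)&\le(\theta-q)\,D(y_1(\theta),y_2(q)).
\end{align*}
Both values of $D$ tend to $D(y_1(q),y_2(q))$. So $u_1$ is differentiable at $q$, which contradicts \eqref{eq:kink}.

\emph{Part c.} Fix $c_i$. If every other RPP submits $0$, then $R(c_j,x_j)=p^fc_j+p(x_j-c_j)$ for $j\ne i$, with $p=p^{r,s}$. If every other RPP submits an upper bound on its generation, the same holds with $p=p^{r,b}$. In either case $R(c_\N,x_\N)\le p^fc_\N+p(x_\N-c_\N)$, so budget balance gives
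\[
\pi_i\le p^fc_i+p(\E X_i-c_i).
\]
A secured amount obeys both bounds. Their average with weights $1-q$ and $q$ is $p^f\E X_i$. The last claim follows from \eqref{eq:u4}.

\section{Proofs of Remarks \ref{rk:err}--\ref{rk:walker}}\label{app:rk}

\subsection{Inexact Proposals}

Lemma \ref{lem:dom} and the identity $\E\ell_i(\cs)=u_i$ give
\[
\pi_i(c)-u_i\ge\E[(\lambda_{t_i}-\lambda_{\cs})(X_i-g_i)].
\]
The two prices differ with probability $|F(t_i)-q|$, and on that event $0\le X_i\le X_\N\le M$. By \eqref{eq:g}, $-(N-1)M\le g_i\le M$. Hence $|X_i-g_i|\le NM$ there, which gives \eqref{eq:err}.

\subsection{Atoms}

Let RPP $i$ also submit $p_i\in[p^{r,s},p^{r,b}]$, and put $\bar p=\sum_iw_ip_i$. Let $\lambda_{t,p}$ equal $p^{r,b}$, $p$ or $p^{r,s}$ according as $x_\N$ is below, equal to or above $t$. It is nondecreasing in $(t,p)$ for the lexicographic order. Use the price $\lambda_{c_\N,\bar p}$ in \eqref{eq:pam}. In \eqref{eq:g}, let $\mc H$ consist of the RPPs whose pair $(t_i,p_i)$ is lexicographically above the average pair $(c_\N,\bar p)$. As before, $\mc L$ is nonempty.

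If $i\in\mc H$, then $\lambda_{t_i,p_i}\ge\lambda_{c_\N,\bar p}$. The prices differ only if $x_\N\le t_i$, and then $x_i\le g_i$. If the pair of RPP $i$ is strictly below the average, then $\lambda_{t_i,p_i}\le\lambda_{c_\N,\bar p}$ and $\mc H\ne\emptyset$, so $g_i\le0\le x_i$. If it equals the average, the prices agree. Thus the analogue of \eqref{eq:diff} is always nonnegative.

Choose $\cs$ with $\Pr(X_\N<\cs)\le q\le\Pr(X_\N\le\cs)$. Some $p^\star\in[p^{r,s},p^{r,b}]$ then gives $\E\lambda_{\cs,p^\star}=p^f$. Define $u_i$ by \eqref{eq:u} with this price. The last paragraph of Appendix \ref{app:dual} shows that $\cs$ is optimal, $u_\N=V$ and $u_\T\ge v(\T)$. By \eqref{eq:key}, the message $(w_i\cs,p^\star)$ secures $u_i$. The proofs of Theorem \ref{thm:ne}a--b and Theorem \ref{thm:core} use nothing more.

\subsection{The Continuous Alternative}

The PAM \eqref{eq:walker} balances the budget. For $N\ge3$, the difference $c_{i+1}-c_{i+2}$ does not involve $c_i$. So $\pi_i$ is concave in $c_i$, and it is differentiable as in Appendix \ref{app:dual}. A profile is therefore an NE if and only if
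\[
\E[s_i(p^f-\lambda_{c_\N})]=c_{i+1}-c_{i+2}\quad\text{for all }i.
\]
Summing shows that $c_\N$ is optimal. Conversely, for an optimal value of $c_\N$ the left sides sum to zero, so exactly one profile has these differences and that sum. At this profile,
\[
\pi_i=\E[s_iR(c_\N,X_\N)]-c_\N\E[s_i(p^f-\lambda_{c_\N})]=\E[\lambda_{c_\N}X_i],
\]
which equals $u_i$.

\end{document}
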